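# Sharp Tolerance for Robust Transfer in Tiered RL

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Tiered Reinforcement Learning, in which source tasks are learned alongside a target task in order to reduce the target's regret. Huang and He obtained constant regret on states where the tasks agree, assuming unique optimal policies and value errors of order $\Delta_{\min}/H$. They conjectured that uniqueness can be relaxed and the factor $1/H$ removed. We prove both statements and find the exact tolerance. If source values underestimate target values by at most $\theta\Delta_{\min}$, and $\tilde\Delta\le\Delta_{\min}$ is known, then transfer is possible for every discrepancy below $(1-\theta)\tilde\Delta$ and can fail at that value. Our bound also charges $\log K$ to fewer state-action pairs, with a coefficient per pair that does not depend on the number of states or sources. A matching lower bound holds on a family of instances with freely chosen gaps.

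## 1 Introduction

In Tiered RL [1, 2], an algorithm $\mathrm{Alg}^{\mathrm{Lo}}$ learns a source task $M_{\mathrm{Lo}}$ while $\mathrm{Alg}^{\mathrm{Hi}}$ learns a target task $M_{\mathrm{Hi}}$. The source must keep its own low regret. The target should profit where the tasks are similar and stay safe where they are not.

Huang and He [1] achieve this under Optimal Value Dominance (OVD). Their main theorem (Thm. 4.2) confines the $\log K$ regret to the pairs outside a "benefitable" set. It requires unique optimal policies, and both dominance and similarity must hold to accuracy $O(\Delta_{\min}/H)$, where $H$ is the horizon and $\Delta_{\min}$ the minimal gap. Their lower bounds only exclude errors of order $\Delta_{\min}$. They list these two restrictions, and the need to know a lower bound on $\Delta_{\min}$, as open problems. We therefore ask: **how much disagreement can robust transfer tolerate, and which pairs still have to be explored?**

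**Our first contribution** (Sec. 3) is a lower bound that locates the tolerance threshold. It also shows that no positive discrepancy can be tolerated in general without knowledge of the gap.

**Our second contribution** (Sec. 4) is an algorithm that works up to this threshold. It allows ties and does not require the tasks to share optimal actions. In the table, $\tilde\Delta$ is a known lower bound on $\Delta_{\min}$, and $g(x)\ge\max\{\Delta(x),\Delta_{\min}\}$ is a gap accumulated on the way to the pair $x$.

| | Huang and He [1] | This paper |
|---|---|---|
| Dominance error | $\Delta_{\min}/(2H+2)$ | $\theta\Delta_{\min}$, any $\theta<1$ |
| Transfer tolerance | $\tilde\Delta/(4H+4)$ | any $\epsilon<(1-\theta)\tilde\Delta$ |
| Unique optimal policies | required | not required |
| Same optimal action at a transferable state | required | not required |
| Coefficient of $\log K$ per charged pair | $S^2H^2\min\{\frac{H}{\Delta_{\min}},\frac1{\Delta(x)}\}$ (see Sec. 4) | at most $\frac{H^2}{g(x)}+H\log H$ |

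**Our third contribution** (Sec. 5) covers $W$ sources. No source selection is needed, and $W$ does not enter the coefficient of $\log K$.

### 1.1 Closely Related Work

Tiered RL was introduced for identical tasks in [2]. To our knowledge, [1] remains the best result for differing tasks.

Fixed value predictions are used in [3, 4], and value envelopes learned offline in [5]. The guarantee of [3] also multiplies the prediction error by a factor of order $H$. Capping optimistic values by a prediction appears in [4]. Recent work on bandit transfer [6] assumes a discrepancy bound for each arm, whereas OVD only constrains optimal values.

Bounded regret given a known reward level goes back at least to [7]. Satisficing algorithms [8, 9] combine it with a fallback, as our Exploit module does. They measure regret against a single level, and do not address transfer on part of an MDP.

Gap-dependent bounds without a source are developed in [10–13]. We borrow clipping from [10], accounting from the first mistake from [11], and variance-weighted clipping in the spirit of [12]. We also use divergence balls [14], the escape argument of [15], and a reward-free uncertainty recursion [16]. Optimism up to an additive error appears in [17], and cheap preliminary estimates backed by a safe fallback appear in [18].

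## 2 Preliminary and Problem Formulation

**Tiered Episodic Tabular RL.** The target $M_{\mathrm{Hi}}$ and the sources $M_{\mathrm{Lo},1},\dots,M_{\mathrm{Lo},W}$ share $S$ states per step, $A\ge2$ actions, the horizon $H$ and the initial state $s_1$. As in [1], rewards are known, deterministic and in $[0,1]$, and transitions are unknown.

A state carries its step index, so there are $N=SAH$ pairs $x=(s,a)$. All value functions vanish at step $H+1$. Symbols without a task subscript refer to the target. We write $r(x)$ for the reward, $P_x$ for the next-state law, $P_xf$ for the mean of $f$ under it, and $d^\pi$ for occupancy probabilities.

**Gap-Dependent Setting.** Let $\Delta(s,a)=V^*(s)-Q^*(s,a)$. Playing a pair with positive gap is a *mistake*. Let $\Delta_{\min}$ and $\Delta_{\mathrm{Lo}}$ be the smallest positive gaps in the target and in the sources, taken to be $1$ if there are none.

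An *optimal policy* is a deterministic Markov policy that never makes a mistake. A state is *on-path* if some optimal policy can reach it. Let $\mathcal C^*$ be the set of zero-gap pairs at on-path states, and let $d_*=\min_{x\in\mathcal C^*}\max_{\pi\text{ optimal}}d^\pi(x)>0$.

**Variance.** Let $\sigma_x^2=\mathrm{Var}_{P_x}(V^*)$. Let $\mathbb V\in(0,2H^2]$ be any bound on the expected sum of $\sigma_x^2$ along a trajectory, from any starting pair and under any policy. The value $2H^2$ is always allowed (Lem. B.3).

**Performance Measure.** The pseudo-regret is $\mathrm{Regret}_K(M_{\mathrm{Hi}})=\mathbb E\sum_{k\le K}\sum_{h\le H}\Delta(x^k_h)$.

### 2.1 Assumptions, Transferable States and Exposed Pairs

**Assumption 1 ($\theta$-OVD).** For some $\theta\ge0$, we have $V^*_{\mathrm{Lo},w}(s)\ge V^*(s)-\theta\Delta_{\min}$ whenever $s$ is on-path in source $w$.

**Assumption 2.** The learner is given $\epsilon\ge0$ such that $\kappa:=\frac12\big((1-\theta)\Delta_{\min}-\epsilon\big)>0$.

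For $\theta<1$, the choice $\epsilon=0$ needs no knowledge of $\theta$ or of any gap. The next condition follows from the one imposed in [1].

**Condition 2.1.** $\mathrm{Alg}^{\mathrm{Lo}}$ uses only source data and plays deterministic Markov policies $\pi^j_w$. For each $k\ge2$, with probability at least $1-k^{-2}$, every source satisfies $\sum_{j\le k}\big(V^*_{\mathrm{Lo},w}-V^{\pi^j_w}_{\mathrm{Lo},w}\big)(s_1)\le C_0\log(2Wk)$.

**Definition 2.2 (Transferable States).** Fix $\lambda\in(0,1]$. Source $w$ *covers* $s$ if each of its optimal policies visits $s$ with probability at least $\lambda$. With $\min\emptyset=\infty$, let
$$U(s)=\min\{V^*_{\mathrm{Lo},w}(s): w\text{ covers }s\}-\epsilon .$$
The state $s$ is *transferable* if $U(s)\le V^*(s)$.

**Definition 2.3 (Exposed Pairs).** A sequence $x_h,\dots,x_i$ of pairs $x_j=(s_j,a_j)$ with $P_{x_j}(s_{j+1})>0$ for $h\le j<i$ is an *exposed path* if:

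1. $s_h$ is on-path and not transferable, and $\Delta(x_h)>0$;
2. $U(s_j)-V^*(s_j)>\Delta(x_h)/3$ for all $h<j\le i$.

Let $\mathcal X$ be the set of pairs outside $\mathcal C^*$ that end an exposed path. For $x\in\mathcal X$, let $g(x)$ be the least value of $\sum_j\Delta(x_j)$ over exposed paths ending at $x$. Define
$$\Gamma=\sum_{x\in\mathcal X}\Big(\frac{\mathbb V}{g(x)}+H\log\frac{eH^2}{g(x)}\Big)\le\sum_{x\in\mathcal X}\Big(\frac{3H^2}{g(x)}+H\log H\Big).$$

Thus an exposed path starts with a mistake that no source can rule out. It is cut off at any state where a source shows that this mistake cannot be recovered.

**Frequently Used Notation.** $C$ denotes absolute constants. $\mathrm{Poly}$ denotes polynomials, with absolute degrees and coefficients, in $S,A,H,\kappa^{-1},\lambda^{-1},\Delta_{\mathrm{Lo}}^{-1},C_0,\log(2W)$ and $\log(1/d_*)$. Note that $\kappa\le\Delta_{\min}/2$.

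## 3 Lower Bound Results: The Limit of Tolerance

Given $\theta$ and $\tilde\Delta$, call a single-source instance *admissible* if it satisfies Assumption 1 and both tasks have unique optimal actions, with all positive gaps at least $\tilde\Delta$.

**Theorem 3.1.** Let $S,A\ge2$, $H\ge3$, $\theta\in[0,1]$ and $\tilde\Delta\in(0,\frac18]$. Fix a nonempty $\mathcal J\subseteq[S]$ and numbers $\Delta_{j,a}\in[\tilde\Delta,\frac18]$ for $j\in[S]$ and $2\le a\le A$. There is an admissible instance with the following properties.

- The two tasks have the same optimal policy.
- Each state $j$ at step 2 is visited with probability $1/S$ and has target gaps $\Delta_{j,a}$.
- $V^*_{\mathrm{Lo}}(j)-V^*(j)=(1-\theta)\tilde\Delta\cdot\mathbb 1[j\in\mathcal J]$.

Suppose a learner has target regret $o(K^\beta)$, for every $\beta>0$, on all admissible instances. Then on this instance, even if the source is known,
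$$\liminf_{K\to\infty}\frac{\mathrm{Regret}_K(M_{\mathrm{Hi}})}{\log K}\ge\frac{3(H-2)^2}{256}\sum_{j\in\mathcal J}\sum_{a\ge2}\frac1{\Delta_{j,a}} .$$

The proof, in Appx. A, builds on the two-armed examples of [1].

**Both assumptions are sharp.** A discrepancy of $(1-\theta)\tilde\Delta$ already forces logarithmic regret. At $\theta=1$ this happens for identical tasks, as [1] observed for bandits.

**Knowledge of the gap is necessary.** Take $\theta=0$, $\Delta_{j,a}=1/8$ and $\tilde\Delta$ arbitrarily small. A learner that must be safe for all gap sizes then pays $\log K$ for an arbitrarily small positive discrepancy.

## 4 Robust Tiered RL with a Single Source Task

We state the result first and then describe the algorithm.

**Theorem 4.1 (Main Result).** Let $W=1$. Under Assumptions 1 and 2 and Condition 2.1, Algorithm 1 satisfies the following for all $\lambda\in(0,1]$ and $K\ge2$.

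**(a)** $\mathrm{Regret}_K(M_{\mathrm{Hi}})\le C\,\Gamma\log K+\mathrm{Poly}\cdot\sqrt{\log K}$.

**(b)** Suppose that, for each optimal source policy $\pi$, some optimal target policy reaches only states with $d^\pi_{\mathrm{Lo}}(s)\ge\lambda$ and $V^*_{\mathrm{Lo}}(s)-V^*(s)\le\epsilon$. Then $\mathrm{Regret}_K(M_{\mathrm{Hi}})\le\mathrm{Poly}$.

**Corollary 4.2.** If $\mathcal X\neq\emptyset$, or if the target has a unique optimal policy, then
$$\mathrm{Regret}_K(M_{\mathrm{Hi}})\le C\,\Gamma\log K+\mathrm{Poly}.$$

*Proof.* If $\mathcal X\ne\emptyset$, then $\Gamma\ge1$, so $\mathrm{Poly}\sqrt{\log K}\le\Gamma\log K+\mathrm{Poly}^2$. If $\mathcal X=\emptyset$ and the optimal policy is unique, then every on-path state is transferable and (b) applies. ∎

---

**Algorithm 1.** *Input:* $\epsilon$.

The modules Exploit and Explore keep separate target data. Within a module, $n(x)$ and $\hat P_x$ are the count and the empirical law at the start of the episode; $\hat P_x$ is an arbitrary law if $n(x)=0$. In episode $k$, let $t$ be one plus the number of earlier Explore episodes, and set
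$$L=2S+6\log(Nt),\qquad m=L^{1/10},\qquad \xi=1/m,\qquad b(x)=2H\big(m/n(x)\big)^{1/3},$$
with $b(x)=\infty$ if $n(x)=0$. All recursions run backward in $h$, with fixed tie-breaking.

**1. Thresholds.** Let $n_w(s)$ count the earlier visits of source $w$ to $s$. Let $\hat R_w(s)$ be the average return collected from $s$ onward in those visits. Set
$$\tau(s)=\min\{\hat R_w(s):n_w(s)\ge\sqrt k\}-k^{-1/8}-\epsilon .$$

**2. Exploit.** States at step $H+1$ are *closed*. A pair is *allowed* if all its observed successors are closed, and then $\check Q(x)=\min\{H,\,r(x)+b(x)+\hat P_x\check V\}$. A state $s$ is closed if some allowed action has $\check Q(s,a)\ge\tau(s)$. At a closed state, $\check V$ is the maximum of $\check Q$ over allowed actions; elsewhere $\check V=0$.

If $s_1$ is closed, play this episode with the maximizing actions, acting arbitrarily at states that are not closed. Otherwise go to step 3.

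**3. Explore.** Let $\mathcal P_x$ be the set of laws $q$ with $n(x)\|\sqrt q-\sqrt{\hat P_x}\|_2^2\le L$. Compute
$$\begin{aligned}
\omega(x)&=\min\{2H,\ b(x)+\hat P_x\omega\}, & \omega(s)&=\max_a\omega(s,a),\\
\tilde Q(x)&=\min\{2H,\ r(x)+b(x)+\hat P_x\tilde V\}, & \tilde V(s)&=\max_a\tilde Q(s,a),\\
\bar Q(x)&=\min\{2H,\ r(x)+b(x)+\max_{q\in\mathcal P_x}q\bar V\}.
\end{aligned}$$
Let $\tilde\pi$ be greedy for $\tilde Q$, and define $\bar\pi,\bar V$ as follows.

- If $\tilde V(s)\ge\tau(s)$, set $\bar\pi(s)=\tilde\pi(s)$ and $\bar V(s)=\tilde V(s)$.
- Otherwise set $\bar\pi(s)=\arg\max_a\bar Q(s,a)$ and $\bar V(s)=\min\{\tau(s),\max_a\bar Q(s,a)\}$.

Start the episode with $\gamma=0$, and let $\zeta_h=\xi(H+1-h)/H$. At $s_h$, use the first rule that applies.

- *Scout.* If $\omega(s_h)>\zeta_h$, play $\arg\max_a\omega(s_h,a)$.
- *Give up.* If $\gamma>0$ and $\bar V(s_h)-\tilde V(s_h)\le\gamma/2$, or if this rule was used earlier in the episode, play $\tilde\pi(s_h)$.
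- *Default.* Play $a=\bar\pi(s_h)$. If $\gamma=0$ and $\tilde V(s_h)-\tilde Q(s_h,a)>2\xi$, set $\gamma$ to this difference. We then say that the episode *deviates* at step $h$.

---

**Difficulties and Algorithm Design.** The state-wise comparison with a source value comes from [1]. Trusting a wrong action destroys optimism, and [1] repairs this by inflating the confidence width at every step. The inflation compounds, so it must be $1+O(1/H)$. This is the origin of their tolerance $\Delta_{\min}/H$.

We do not inflate. Wherever the source is used, $\bar V\ge\tau\ge V^*-\Delta_{\min}+\kappa$, regardless of what happened at later steps. Hence the loss of optimism does not accumulate, and it stays below the cost of one mistake. This makes the algorithm safe.

Approximate optimism alone could still reject a transferable state. We therefore run the comparison on $\tilde V$, whose confidence parameter $m$ grows much more slowly than $\log t$. Exploration driven by $\tilde V$ costs $o(\log K)$. The value $\tilde V$ is exactly optimistic from some random time on, and safety bounds the expected cost of waiting for that time. Finally, Exploit can stop the counter $t$ altogether, which gives (b).

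**Comparison with [1].** Under the assumptions of [1], take $\theta=1/4$ and $\epsilon=\tilde\Delta/2$, so that $\kappa\ge\Delta_{\min}/8$. Every state that is transferable in their sense is transferable in ours. Every $x\in\mathcal X$ lies outside $\mathcal C^*$ and ends a trajectory with no mistake at a transferable state, so their bound also charges $x$.

The inclusion can be far from equality. If a region can be entered only through one transferable state that is not on-path, then no pair in it belongs to $\mathcal X$. Their bound still charges the non-transferable pairs behind that state's optimal action.

Their theorem is printed with the prefactor $SH$. Its proof sums a clipped bonus $B_1\sqrt{\log K/n}$ with $B_1=\Theta(SH)$, and this sum has order $B_1^2\log K/\Delta$. Theorem 3.1 with $S=2$ confirms that a factor $H^2$ is needed, so our table lists $S^2H^2$. On the instances of Theorem 3.1, our coefficient $\Gamma$ is optimal up to an absolute constant (Appx. A).

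**Constant Regret with Ties.** Part (b) needs only one optimal target policy to stay in the region where the tasks agree. It covers $M_{\mathrm{Lo}}=M_{\mathrm{Hi}}$ with arbitrary ties and $\epsilon=0$, taking $\lambda$ to be the least positive occupancy of an optimal policy. The algorithm never uses $\lambda$.

**Markov Policies.** The Give-up rule uses memory within an episode. Without it, every policy played is deterministic and Markov, as in [1]. The results then hold with a larger set in place of $\mathcal X$, still contained in the set charged by [1] (Rem. D.6).

## 5 Robust Tiered RL with Multiple Source Tasks

Algorithm 1 transfers values and never actions. Several sources are therefore combined simply by the minimum in step 1. For a tuple $\boldsymbol\pi=(\pi_w)_w$ of optimal source policies, define
$$U^{\boldsymbol\pi}(s)=\min\{V^*_{\mathrm{Lo},w}(s):d^{\pi_w}_{\mathrm{Lo},w}(s)\ge\lambda\}-\epsilon\ \le\ U(s).$$

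**Theorem 5.1.** Under Assumptions 1 and 2 and Condition 2.1, Theorem 4.1(a) and Corollary 4.2 hold for every $W$. If for each $\boldsymbol\pi$ some optimal target policy reaches only states with $U^{\boldsymbol\pi}(s)\le V^*(s)$, then $\mathrm{Regret}_K(M_{\mathrm{Hi}})\le\mathrm{Poly}$.

Adding a source can only decrease $\Gamma$. Unlike Thm. 5.2 of [1], the result does not require transferable states to be on-path in the target. Theorem 4.1 is the case $W=1$, and both are proved in Appx. B–E.

## 6 Conclusion and Future Work

The state-wise tolerance of robust transfer is $(1-\theta)\tilde\Delta$, independently of the horizon and of ties. Two questions remain. First, our lower-order polynomial has a much higher degree than that of [1], and we have not tried to reduce it. Second, our lower bound concerns a family of instances, so the exact coefficient of $\log K$ for each individual instance is still open.

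## A Proof of the Lower Bound

*Proof of Theorem 3.1.* Put $R=(H-2)/2$ and $\Delta_{j,1}=0$. The target is defined as follows.

- At step 1, every action leads to a uniformly random state.
- At step 2, action $a$ in state $j$ leads to state 1 with probability $p_{j,a}=\frac12-\Delta_{j,a}/R$, and to state 2 otherwise.
- From step 3 on, the state does not change.
- Rewards are $0$ at step 2, and $\frac12\mathbb 1[a=1]+\frac12\mathbb 1[h\ge3,s=1]$ at other steps.

The values of states 1 and 2 at step 3 differ by $R$. Hence the positive gaps are $\Delta_{j,a}$ at step 2 and $\frac12$ elsewhere. The source is the same, except that $p_{j,1}=\frac12+(1-\theta)\tilde\Delta/R$ for $j\in\mathcal J$. This instance is admissible and has the listed properties.

Fix $j\in\mathcal J$ and $a\ge2$. Let $M'$ be the target with $p_{j,a}$ changed to $p'=\frac12+\tilde\Delta/R\le\frac34$. It has unique optimal actions and minimal gap $\tilde\Delta$. Its optimal value exceeds the source's by $\theta\tilde\Delta$ at $j$, and by at most that elsewhere. So $M'$ is admissible with the same source.

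Let $n$ count the plays of $(j,a)$ in $K$ episodes, and let $F=\{n\ge K/(2S)\}$. Except with exponentially small probability, $j$ is visited at least $3K/(4S)$ times. In that case $F^c$ entails at least $K/(4S)$ mistakes in $M'$. Markov's inequality gives $\Pr(F)+\Pr'(F^c)\le K^{-1+o(1)}$.

The Bretagnolle–Huber inequality [20, Thm. 14.2] and the chain rule for relative entropy give
$$\Pr(F)+\Pr{}'(F^c)\ge\tfrac12\exp\big(-\mathbb E[n]\,\mathrm{kl}(p_{j,a},p')\big).$$
Also $\mathrm{kl}(p_{j,a},p')\le\frac{(p_{j,a}-p')^2}{p'(1-p')}\le\frac{64\Delta_{j,a}^2}{3R^2}$. Thus $\liminf\mathbb E[n]/\log K\ge 3R^2/(64\Delta_{j,a}^2)$. Multiply by $\Delta_{j,a}$ and sum. ∎

**Tightness.** Take $\theta<1$, $0\le\epsilon<(1-\theta)\tilde\Delta$ and $\lambda=\min\{1/S,1/4\}$. All reachable states except $s_1$ and those in $\mathcal J$ are transferable. So $\mathcal X$ contains only mistakes at $s_1$, with $g=\frac12$, and mistakes at $j\in\mathcal J$, with $g=\Delta_{j,a}$. Hence $\Gamma\le CH^2\sum_{j\in\mathcal J}\sum_{a\ge2}1/\Delta_{j,a}$.

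## B Basic Lemmas

We realize target transitions by independent i.i.d. sequences, one for each module and pair. Let $\hat P_{x,n}$ be the empirical law of the first $n$ samples of such a sequence. We write $L_t,m_t,\xi_t$ when the counter matters.

We often use the following **counting bound**: for any $M\ge0$, possibly random, at most $N(M+1)$ episodes of a module play a pair with $n(x)<M$.

**Lemma B.1 (Concentration).** In either module:

1. With probability at least $1-t^{-2}$, we have $n\|\sqrt{\hat P_{x,n}}-\sqrt{P_x}\|_2^2\le L_t$ for all $x$ and $n\le t$.
2. The variable $Z=\sup_{x,n\ge1}n\|\hat P_{x,n}-P_x\|_1^3$ satisfies $\mathbb EZ^p\le C_pNS^{3p/2}$ for $p\ge3$, where $C_p$ depends only on $p$.

*Proof.* Let $Y=n\,\mathrm{KL}(\hat P_{x,n}\|P_x)$. Agrawal [19] proves that $\mathbb Ee^{zY}\le(1-z)^{-(S-1)}$ for $0\le z<1$. Taking $z=\frac12$ gives $\Pr(Y>L_t)\le(Nt)^{-3}$ and $\mathbb EY^q\le C_qS^q$.

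Part 1 follows from $\|\sqrt{\hat P}-\sqrt P\|_2^2\le\mathrm{KL}(\hat P\|P)$ and a union bound. For part 2, Pinsker's inequality gives $n\|\hat P_{x,n}-P_x\|_1^3\le(2Y)^{3/2}n^{-1/2}$. Take $p$-th moments and sum over $x$ and $n$. ∎

We write $Z$ for this variable in Explore and $Z'$ for it in Exploit.

Within an episode, let $\mathcal G_h$ be generated by the past and $s_1,\dots,s_h$. It determines $a_h$ and the rule used at step $h$.

**Lemma B.2 (Escape).** Let $\eta,\nu$ be stopping times, $(Y_h)$ a bounded adapted process, $F$ an event and $u>0$. Suppose that on $\{\eta\le H\}$:

- $\eta\le\nu\le H+1$, $\ Y_\eta\ge u$ and $Y_\nu\le2H\,\mathbb 1_F$;
- $Y_h\le\mathbb E[Y_{h+1}\mid\mathcal G_h]+u/(2H)$ for $\eta\le h<\nu$.

Then $\Pr(\eta\le H)\le(4H/u)\Pr(F)$.

*Proof.* Summing the one-step inequalities and taking expectations gives $u\Pr(\eta\le H)\le2H\Pr(F)+\frac u2\Pr(\eta\le H)$. ∎

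**Lemma B.3.** From any pair $x_j$ and under any policy, $\mathbb E\sum_{h\ge j}\sigma_{x_h}^2\le2H^2$.

*Proof.* Since $0\le P_{x_h}V^*\le V^*(s_h)\le H$, shifting the index gives
$$\mathbb E\sum_{h\ge j}\sigma^2_{x_h}\le\mathbb E\sum_{h\ge j}\big[V^*(s_h)^2-(P_{x_h}V^*)^2\big]\le2H\,\mathbb E\sum_{h\ge j}\big[V^*(s_h)-P_{x_h}V^*\big]=2HV^*(s_j).\qquad∎$$

## C Analysis of $\mathrm{Alg}^{\mathrm{Lo}}$

Call episode $k$ *good* if, for some tuple $\boldsymbol\pi$ of optimal source policies,
$$V^*-\Delta_{\min}+\kappa\ \le\ \tau\ \le\ U^{\boldsymbol\pi}\quad\text{at every state.}\tag{1}$$

**Lemma C.1.** The total number $B$ of episodes that are not good satisfies $\mathbb EB\le\mathrm{Poly}$.

*Proof.* Fix $k\ge2$. Put $\ell=\log(2WNk^3)$ and $E_k=(2C_0/\Delta_{\mathrm{Lo}}+1)\ell$. Let $p^j_w$ be the probability that $\pi^j_w$ makes a mistake in source $w$. Outside an event of probability $Ck^{-2}$, the following hold for all $w$ and $s$:

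1. $\sum_{j<k}p^j_w\le C_0\ell/\Delta_{\mathrm{Lo}}$.
2. At most $E_k$ earlier episodes of source $w$ contain a mistake.
3. $n_w(s)\ge\frac12\sum_{j<k}d^{\pi^j_w}_{\mathrm{Lo},w}(s)-\ell$.
4. If $n_w(s)\ge1$, then $|\hat R_w(s)-V^*_{\mathrm{Lo},w}(s)|\le H^2E_k/n_w(s)+H^2\sqrt{2\ell/n_w(s)}$.

Item 1 follows from Condition 2.1, because $\pi^j_w$ has regret at least $\Delta_{\mathrm{Lo}}p^j_w$. For indicators $X_j$ with conditional means $q_j$, both $\exp\sum_j(X_j-2q_j)$ and $\exp\sum_j(q_j/2-X_j)$ are supermartingales. Markov's inequality then gives items 2 and 3. For item 4, a return from $s$ equals $V^*_{\mathrm{Lo},w}(s)$, minus the gaps incurred from $s$ onward, plus a conditionally centered term bounded by $H^2$. Apply item 2, Azuma's inequality over successive visits, and a union bound over the count.

Now let $k\ge k_0$ for a sufficiently large $k_0=\mathrm{Poly}$. Then $E_k<\sqrt k$ and $2k^{-1/8}\le\kappa$, and the error in item 4 is at most $k^{-1/8}$ whenever $n_w(s)\ge\sqrt k$. Any such $s$ was visited in a mistake-free episode, so it is on-path in source $w$. Assumption 1 gives
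$$\tau\ge V^*-\theta\Delta_{\min}-\epsilon-2k^{-1/8}\ge V^*-\Delta_{\min}+\kappa .$$
Moreover, $\tau(s)\le V^*_{\mathrm{Lo},w}(s)-\epsilon$ whenever $n_w(s)\ge\sqrt k$.

Replace each suboptimal action of $\pi^j_w$ by an optimal one. This changes each state occupancy by at most $p^j_w$. By Carathéodory's theorem in $\mathbb R^{SH}$, the average of the $k-1$ resulting occupancy vectors is a convex combination of at most $SH+1$ of them. It therefore dominates $d^{\pi_w}_{\mathrm{Lo},w}/(SH+1)$ for some optimal $\pi_w$.

By items 1 and 3, $d^{\pi_w}_{\mathrm{Lo},w}(s)\ge\lambda$ implies $n_w(s)\ge\frac{(k-1)\lambda}{2(SH+1)}-E_k\ge\sqrt k$. This proves (1), so $\mathbb EB\le k_0+C$. ∎

## D Analysis of Regret in Explore

**Proposition D.1.** Run Explore for $T\ge1$ episodes with deterministic thresholds, all but at most $B$ of which satisfy (1). Its expected regret is at most $C\,\Gamma L_T+\mathrm{Poly}\cdot(\sqrt{L_T}+B)$.

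We index these episodes by $t$, and write $\Pr_t,\mathbb E_t$ for conditioning on the past. An episode is:

- *valid* if it is good and $P_x\in\mathcal P_x$ for all $x$;
- *accurate* if $\|\hat P_x-P_x\|_1\le(m/n(x))^{1/3}$ for all $x$, which holds whenever $m\ge Z$;
- *regular* if it is valid and accurate, and $\xi\le\Delta_{\min}/30$.

These properties are determined before the episode starts.

### D.1 Approximate Optimism and Safety

**Lemma D.2.**

1. We always have $0\le\tilde Q\le\bar Q\le 2H$, $\ \tilde V(s)\le\bar V(s)\le\bar Q(s,\bar\pi(s))$ and $\bar V\le\max\{\tilde V,\tau\}$.
2. In a valid episode, $\bar V\ge V^*-\Delta_{\min}+\kappa$.
3. In an accurate episode, $Q^*\le\tilde Q\le Q^*+2\omega$.
4. In an accurate episode, $\tilde V(s_1)-V^*(s_1)\ge d_*\min\{H,b(x)/2\}$ for every $x\in\mathcal C^*$.

*Proof.* Each part is a backward induction.

Part 1 follows from $\hat P_x\in\mathcal P_x$ and the two cases defining $\bar V$.

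For part 2, put $\rho=\Delta_{\min}-\kappa\ge0$. If $\bar V\ge V^*-\rho$ at the next step, then choosing $q=P_x$ gives $\bar Q\ge Q^*-\rho$. In both cases of the definition, $\bar V(s)\ge\min\{\tau(s),\max_a\bar Q(s,a)\}\ge V^*(s)-\rho$.

Accuracy gives $|(\hat P_x-P_x)f|\le b(x)/2$ for every $f$ with values in $[0,2H]$. Hence
$$\tilde Q(x)-Q^*(x)\ge\min\{H,\ b(x)/2+P_x(\tilde V-V^*)\},\tag{2}$$
$$\tilde Q(x)-Q^*(x)\le\min\{2H,\ 2b(x)+\hat P_x(\tilde V-V^*)\}.$$
These two inequalities give part 3.

For part 4, take an optimal $\pi$ with $d^\pi(x)\ge d_*$. Applying (2) along $\pi$ shows that $(\tilde V-V^*)(s)$ is at least $\min\{H,b(x)/2\}$ times the probability that $\pi$ reaches $x$ from $s$. ∎

Let $\mathsf{Sc}$ and $\mathsf{Dev}$ be the events that the episode scouts and that it deviates. Let $\mathsf{Ov}_u$ be the event that some Default step has $\bar Q(x_h)-Q^*(x_h)\ge u$. Call $x$ *$u$-rare* if $n(x)<L(16H^2/u)^3$, and let $\mathsf{Ra}_u$ be the event that such a pair is played.

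**Lemma D.3 (Safety).** In a valid episode and for $0<u\le\xi/H$,
$$\Pr\nolimits_t(\mathsf{Sc}\cup\mathsf{Dev}\cup\mathsf{Ov}_u)\le(5H/u)^3\Pr\nolimits_t(\mathsf{Ra}_u).$$
If also $u\le\kappa$, then any mistake implies the event on the left.

*Proof.* For $q\in\mathcal P_x$, we have $\|q-P_x\|_1\le2\|\sqrt q-\sqrt{P_x}\|_2\le4\sqrt{L/n(x)}$. So if $x$ is not rare and $f$ has values in $[0,2H]$, then
$$|(q-P_x)f|\le u/(4H)\qquad\text{and}\qquad b(x)\le u/(4H).\tag{3}$$
Put $z=4H/u$. We apply Lemma B.2 three times. In each application, $\eta=\infty$ or $\nu=H+1$ if the step defining it does not exist.

*Scouting.* Let $\eta$ be the first Scout step. Let $\nu$ be the first step from $\eta$ on that is not a Scout step or plays a rare pair. Set $Y_\eta=\omega(s_\eta)-\zeta_{\eta+1}>\xi/H\ge u$, and $Y_h=\omega(s_h)-\zeta_h$ for $h>\eta$. For $\eta\le h<\nu$,
$$Y_h\le b(x_h)+\hat P_{x_h}\omega-\zeta_{h+1}\le\mathbb E[Y_{h+1}\mid\mathcal G_h]+u/(2H).\tag{4}$$
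Outside $\mathsf{Ra}_u$ we have $Y_\nu\le0$. Thus $\Pr_t(\mathsf{Sc})\le z\Pr_t(\mathsf{Ra}_u)$.

*Deviation.* Let $\eta$ be the deviation step. Let $\nu$ be the first step from $\eta$ on that is not a Default step or plays a rare pair. Set $Y_\eta=(\bar Q-\tilde Q)(x_\eta)-\gamma/2$, and $Y_h=(\bar V-\tilde V)(s_h)-\gamma/2$ for $h>\eta$.

By Lemma D.2(1), $Y_\eta\ge\gamma/2\ge u$. For $\eta\le h<\nu$, with $q$ the maximizer defining $\bar Q(x_h)$,
$$Y_h+\gamma/2\le(\bar Q-\tilde Q)(x_h)\le q\bar V-\hat P_{x_h}\tilde V\le P_{x_h}(\bar V-\tilde V)+u/(2H).$$
At the first Give-up step, and at step $H+1$, we have $Y\le0$. Thus $\Pr_t(\mathsf{Dev})\le z\Pr_t(\mathsf{Ra}_u\cup\mathsf{Sc})$.

*Overestimation.* Let $\eta$ be the first step witnessing $\mathsf{Ov}_u$, and define $\nu$ as in the previous case. Set $Y_h=(\bar Q-Q^*)(s_h,\bar\pi(s_h))$ and $Y_{H+1}=0$. Since $(\bar V-V^*)(s_{h+1})\le Y_{h+1}$, (3) gives the one-step inequality. Giving up requires a deviation, so $\Pr_t(\mathsf{Ov}_u)\le z\Pr_t(\mathsf{Ra}_u\cup\mathsf{Sc}\cup\mathsf{Dev})$.

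The three bounds add up to at most $(1+z)^3\Pr_t(\mathsf{Ra}_u)$, and $1+z\le5H/u$.

Finally, outside $\mathsf{Sc}\cup\mathsf{Dev}$ every step is a Default step. By Lemma D.2, a mistake then has $(\bar Q-Q^*)(x_h)\ge(\bar V-V^*)(s_h)+\Delta_{\min}\ge\kappa$. ∎

### D.2 Regular Episodes

From now on, $\nu$ is the first step that is not a Default step, or $H+1$ if there is none. Let $\eta$ be the deviation step if it precedes $\nu$, and $\infty$ otherwise. Put $G_h=\sum_{j=\eta}^h\Delta(x_j)$ and $G=\sum_{\eta\le j<\nu}\Delta(x_j)$.

**Lemma D.4.** In a regular episode, $\sum_h\Delta(x_h)\le G+H^2\mathbb 1_{\mathsf{Sc}}$. If $\eta<\infty$, then $|\gamma-\Delta(x_\eta)|\le2\xi$, and $x_\eta,\dots,x_h$ is an exposed path for each $\eta\le h<\nu$.

*Proof.* At a state where the Scout rule does not apply, Lemma D.2(3) gives $0\le\tilde Q-Q^*\le2\xi$ for every action. So $\tilde V(s)-\tilde Q(s,a)$ is within $2\xi$ of $\Delta(s,a)$, and it exceeds $2\xi$ exactly when $a$ is a mistake. In particular, $\tilde\pi(s)$ is optimal there.

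It follows that Give-up steps are never mistakes, and that the first Default mistake is the deviation. No Default step follows a Give-up step. This proves the first inequality and the bound on $\gamma$. It also shows that $s_\eta$ is on-path.

At a transferable state, $\tilde V\ge V^*\ge U\ge\tau$, so $\bar\pi=\tilde\pi$. Hence $s_\eta$ is not transferable.

For $\eta<j<\nu$, we have $(\bar V-\tilde V)(s_j)>\gamma/2$. Lemma D.2(1) then forces $\bar V(s_j)\le\tau(s_j)$. Therefore
$$(U-V^*)(s_j)\ge(\tau-\tilde V)(s_j)>\gamma/2\ge\Delta(x_\eta)/2-\xi\ge\Delta(x_\eta)/3.\qquad∎$$

**Lemma D.5.** Define
$$\psi(x)=\min\Big\{3H,\ 8\sigma_x\sqrt{\tfrac{L}{n(x)}}+\tfrac{80HL}{n(x)}+2b(x)\Big\},\qquad c_h=\frac{G_h}{16}\Big(\frac{\sigma_{x_h}^2}{\mathbb V}+\frac1H\Big),$$
with $\psi(x)=3H$ if $n(x)=0$. In a regular episode,
$$\mathbb E_t\sum_h\Delta(x_h)\le25H^2\Pr\nolimits_t(\mathsf{Sc})+8\,\mathbb E_t\sum_{\eta\le h<\nu}\big(\psi(x_h)-c_h\big)_+ .$$

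*Proof.* Let $D=\bar V-V^*$, which lies in $[0,2H]$ by Lemma D.2. Let $\phi(y)=y+y^2/(4H)$. On $[0,2H]$ we have $1\le\phi'\le2$ and $\phi\le3H$. We first claim that, for $x=(s,\bar\pi(s))$,
$$\phi(D(s))+\Delta(x)\le P_x\phi(D)+\psi(x).\tag{5}$$

Put $y=\bar Q(x)-Q^*(x)$. Then $D(s)+\Delta(x)\le y\le2H$, so the left side of (5) is at most $\phi(y)\le3H$. It remains to treat the second term of the minimum, with $n(x)\ge1$.

Let $q$ be the maximizer defining $\bar Q(x)$. Put $\delta=2\sqrt{L/n(x)}\ge\|\sqrt q-\sqrt{P_x}\|_2$ and $v^2=\mathrm{Var}_{P_x}(D)$. Write
$$q-P_x=(\sqrt q-\sqrt{P_x})^2+2\sqrt{P_x}\,(\sqrt q-\sqrt{P_x})$$
and apply this to $\bar V-P_x\bar V$. Cauchy–Schwarz gives $(q-P_x)\bar V\le2H\delta^2+2\delta(\sigma_x+v)$. Hence
$$y\le P_xD+b(x)+2H\delta^2+2\delta(\sigma_x+v).$$
Since $\phi(P_xD)=P_x\phi(D)-v^2/(4H)$ and $0\le\phi'\le2$,
$$\phi(y)\le P_x\phi(D)+2b(x)+4H\delta^2+4\delta\sigma_x+\Big(4\delta v-\frac{v^2}{4H}\Big).$$
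The last bracket is at most $16H\delta^2$, which proves (5).

Suppose $\eta<\infty$ and $\nu$ is a Give-up step. Then $D(s_\nu)\le\gamma/2+2\xi\le\Delta(x_\eta)/2+3\xi\le0.6\,\Delta(x_\eta)$. Since $\Delta(x_\eta)\le H$, this gives $\phi(D(s_\nu))\le\frac34G$. Summing (5) over $\eta\le h<\nu$ therefore yields
$$\mathbb E_tG\le\tfrac34\mathbb E_tG+3H\Pr\nolimits_t(\mathsf{Sc})+\mathbb E_t\sum_{\eta\le h<\nu}\psi(x_h).$$

Exchanging the order of summation and conditioning on $\mathcal G_j$ gives
$$\mathbb E_t\sum_{\eta\le h<\nu}c_h\le\frac1{16}\,\mathbb E_t\sum_{\eta\le j<\nu}\Delta(x_j)\,\mathbb E\Big[\sum_{h=j}^H\Big(\frac{\sigma^2_{x_h}}{\mathbb V}+\frac1H\Big)\Bigm|\mathcal G_j\Big]\le\frac18\,\mathbb E_tG .$$
Thus $\frac18\mathbb E_tG\le3H\Pr_t(\mathsf{Sc})+\mathbb E_t\sum_{\eta\le h<\nu}(\psi(x_h)-c_h)_+$. Combine this with Lemma D.4. ∎

### D.3 Proof of Proposition D.1

We split the regret into five parts. The last three bound the right side of Lemma D.5, summed over regular episodes.

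**Part 1: Invalid episodes.** By Lemma B.1, their number $I$ satisfies $\mathbb EI\le B+2$. Each costs at most $H$ in expectation.

**Part 2: Valid episodes that are not regular.** Let $\bar m=\max\{1,Z,30/\kappa\}$. These episodes have $m_t\le\bar m$, so $L_t\le\bar m^{10}$ and $t\le\exp(\bar m^{10})$. Apply Lemma D.3 with the deterministic value $u_t=\min\{\xi_t/H,\kappa\}$, which is at least $1/(H\bar m)$ in these episodes. By the tower rule and the counting bound, their expected regret is at most
$$\mathbb E\Big[H^2(5H^2\bar m)^3\,N\big(1+\bar m^{10}(16H^3\bar m)^3\big)\Big].$$
This is at most $\mathrm{Poly}$ by Lemma B.1(2).

**Part 3: Scouting in regular episodes.** By accuracy, (4) holds with $u=\xi/H$ as soon as $\frac32b(x_h)\le u/(2H)$. It suffices that $n(x_h)\ge m(6H^3m)^3$. Repeat the Scouting argument with this notion of rarity. The counting bound shows that the expected number of regular episodes that scout is at most
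$$4H^2m_T\cdot N(1+216H^9m_T^4)\le\mathrm{Poly}\cdot\sqrt{L_T}.$$

**Part 4: Pairs outside $\mathcal C^*$.** By Lemma D.4, such a pair $x=x_h$ with $\eta\le h<\nu$ belongs to $\mathcal X$ and has $G_h\ge g:=g(x)$. Each value of its count occurs in at most one visit. The visit with $n=0$ contributes at most $3H$. Splitting the clipping level into three pieces, the other visits contribute at most the sum of the following:
$$\sum_{n\ge1}\Big(8\sigma_x\sqrt{\tfrac{L_T}{n}}-\frac{g\sigma_x^2}{16\mathbb V}\Big)_+\le\frac{1024\,\mathbb VL_T}{g},$$
$$\sum_{n\ge1}\Big(\min\big\{3H,\tfrac{80HL_T}n\big\}-\frac g{32H}\Big)_+\le CHL_T\log\frac{eH^2}g,$$
$$\sum_{n\ge1}\Big(\min\big\{3H,4H(\tfrac{m_T}n)^{1/3}\big\}-\frac g{32H}\Big)_+\le3H\Big(\frac{128H^2}g\Big)^3m_T .$$
The first line uses $\int_0^\infty(a/\sqrt n-c)_+\,dn=a^2/c$, and is trivial if $\sigma_x=0$. In the second, only terms with $n<2560H^2L_T/g$ are nonzero. Summing over $\mathcal X$ gives $C\Gamma L_T+\mathrm{Poly}\cdot m_T$.

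**Part 5: Pairs in $\mathcal C^*$.** Here $c_h\ge\Delta_{\min}/(16H)$. For $n(x)\ge L$ we have $\psi(x)\le92H(L/n(x))^{1/3}$. So the clipped term vanishes once $n(x)\ge\Lambda L_t$, where $\Lambda=(1472H^2/\Delta_{\min})^3$.

Let $t^*$ be the last regular episode $t\le T$ in which some $x\in\mathcal C^*$ has $n(x)<\Lambda L_t$, and let $t^*=1$ if there is none. The total contribution of $\mathcal C^*$ is at most $3HN(1+\Lambda L_{t^*})$.

To bound $t^*$, let $J$ count the regular episodes in which some $x\in\mathcal C^*$ has $n(x)<\Lambda L_T$. In each of them, Lemma D.2 gives
$$(\bar V-V^*)(s_1)\ge u:=d_*(\Lambda L_T)^{-1/3}.$$
So $\mathsf{Sc}\cup\mathsf{Ov}_u$ occurs surely, at step 1. Since $u\le\xi_t/H$, Lemma D.3 and the counting bound give
$$\mathbb EJ\le(5H/u)^3N\big(1+L_T(16H^2/u)^3\big).$$

Counts never decrease, so if an episode qualifies in the definition of $t^*$, then $J$ includes every regular episode up to it. With Parts 1 and 2, we obtain $t^*\le1+J+I+\exp(\bar m^{10})$. By Jensen's inequality,
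$$\mathbb E\log t^*\le\log(2+\mathbb EJ+\mathbb EI)+\mathbb E\bar m^{10}\le\mathrm{Poly}+C\log L_T+B.$$
Thus this part is at most $\mathrm{Poly}\cdot(\sqrt{L_T}+B)$, and $d_*$ enters only through its logarithm. Adding the five parts completes the proof. ∎

**Remark D.6 (Markov Variant).** Delete the Give-up rule. The only statement affected is the exposed-path claim of Lemma D.4. Its proof still shows that no mistake occurs at a transferable state before $\nu$.

Let $\mathcal X'$ consist of the pairs outside $\mathcal C^*$ that end a feasible trajectory from $s_1$ with no such mistake. Let $g(x)$ be the least total gap of such a trajectory ending at $x$. Part 4, and hence every upper bound, holds with $\mathcal X'$ in place of $\mathcal X$.

## E Analysis of Exploit and Proof of the Main Theorems

Let $T\le K$ be the number of Explore episodes among the first $K$.

**Lemma E.1.** The expected regret of Exploit is at most $\mathrm{Poly}\cdot\mathbb E[B+Z'+m_{T+1}]$.

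*Proof.* Episodes that are not good cost at most $H\,\mathbb EB$ in total. Consider a good Exploit episode. Call $x$ *poor* if $b(x)+H\|\hat P_x-P_x\|_1>\kappa/(2H)$. Let $F$ be the event that the episode plays a poor pair or visits a state that is not closed.

Let $\eta$ be the first step with a mistake at a closed state, or $\infty$. Let $\nu$ be the first step from $\eta$ on that has a poor pair or a state that is not closed, or $H+1$. Put $Y_h=\check V(s_h)-Q^*(x_h)$ and $Y_{H+1}=0$.

By (1), $Y_\eta\ge\tau(s_\eta)-V^*(s_\eta)+\Delta_{\min}\ge\kappa$. For $\eta\le h<\nu$,
$$Y_h\le P_{x_h}(\check V-V^*)+\kappa/(2H)\le\mathbb E[Y_{h+1}\mid\mathcal G_h]+\kappa/(2H).$$
By Lemma B.2, the conditional probability of a mistake is at most $1+4H/\kappa$ times that of $F$. An episode with a mistake costs at most $H^2$.

It remains to count the episodes in which $F$ occurs. Leaving the closed states requires a transition that Exploit has never observed, which happens in at most $NS$ episodes. A poor pair has $n(x)<\max\{m_{T+1},Z'\}(6H^2/\kappa)^3$, so the counting bound covers the remaining ones. ∎

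**Lemma E.2.** Suppose that, for each $\boldsymbol\pi$, some optimal target policy reaches only states with $U^{\boldsymbol\pi}\le V^*$. Then $T\le B+\exp(Z'^{10})$.

*Proof.* Take a good episode with $m_t\ge Z'$. By (1), some optimal $\pi$ reaches only states with $\tau\le V^*$. We show by backward induction that these states are closed and satisfy $\check V\ge V^*$.

Let $s$ be such a state and $x=(s,\pi(s))$. Every observed successor of $x$ is reachable by $\pi$, so $x$ is allowed. If $n(x)=0$, then $\check Q(x)=H$. Otherwise $\check Q(x)\ge\min\{H,r(x)+b(x)+\hat P_xV^*\}$, and $m_t\ge Z'$ gives $b(x)\ge(P_x-\hat P_x)V^*$. In both cases $\check Q(x)\ge V^*(s)\ge\tau(s)$, which completes the induction.

Hence $s_1$ is closed and Exploit is used. A good Explore episode must therefore have $m_t<Z'$, which implies $t\le\exp(Z'^{10})$. ∎

*Proof of Theorems 4.1 and 5.1.* The source run and Exploit's sample sequences determine $B$, the episodes assigned to Explore, and the thresholds in those episodes. They are independent of Explore's samples. We may therefore condition on them and apply Proposition D.1. Adding Lemma E.1 and using Lemmas B.1 and C.1 gives
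$$\mathrm{Regret}_K(M_{\mathrm{Hi}})\le C\,\Gamma\,\mathbb EL_{T+1}+\mathrm{Poly}\cdot\mathbb E\sqrt{L_{T+1}} .$$

Since $T\le K$ and $\Gamma\le\mathrm{Poly}$, this proves (a) for every $W$. Under the hypothesis for constant regret, Lemma E.2 gives
$$\mathbb EL_{T+1}\le\mathrm{Poly}+6\,\mathbb E\big[\log(2+B)+Z'^{10}\big]\le\mathrm{Poly}$$
uniformly in $K$. This proves (b) and its version in Theorem 5.1. Since $U^{\boldsymbol\pi}\le U$, the proof of Corollary 4.2 applies to every $W$. ∎
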